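# The Two Sides of the Price of Autarky in Epidemic Prophylaxis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a society can gain, and how much it can lose, when agents are allowed to pay for weakening contagion links other than their own. We work in the susceptible/infected network game of Bouveret and Mandel, with a common initial probability of infection and pure-strategy equilibria. The answer depends on the ratio $r\ge2$ between the cost of weakening a link and the direct harm that the link causes. First, if disutilities of infection are within a bounded factor of one another, the Price of Anarchy is $O(\sqrt{r/\log r})$ with or without such subsidies, whatever the network and the number of agents. Second, the Price of Autarky, which is the social loss without subsidies divided by the social loss with them, then lies between constant multiples of $\sqrt{(\log r)/r}$ and $\sqrt{r/\log r}$. For large $r$, all these orders are attained with identical agents. In particular, there are networks on which subsidies make every agent strictly worse off in every equilibrium and multiply the social loss by the largest order possible.

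## 1 Introduction

A country threatened by an epidemic can restrict its own contacts, or it can finance containment elsewhere. Prophylaxis is an under-provided public good, so one may expect the second option to help, or at worst to do little harm. We show that this expectation can fail, and we determine the order of the largest possible gain and of the largest possible loss.

The setting is that of Bouveret and Mandel (2020). Agents pay a linear cost to lower the weights of network links, so as to reduce their risk of infection before a given date. In the local game an agent can only pay for its own links. In the global game it can pay for any link. The Price of Autarky (PoK) is the social loss at the worst local equilibrium divided by the social loss at the best global equilibrium. This definition favours subsidies: a PoK below one means that every global equilibrium is worse than every local one.

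We assume that all agents have the same initial probability of infection $\alpha$. Let $\rho$ be the unit cost of investment, $\beta$ the contagion rate and $\bar t$ the horizon, and let the disutilities of infection lie in $[\delta,\theta\delta]$ with $\delta>0$. Our results are expressed through

$$r:=\frac{2\rho}{\delta\beta\bar t\alpha},\qquad \Phi(r):=\sqrt{\frac r{\log r}}.$$

Our first result is that, for $r\geq 2$, every pure equilibrium of either game is within a factor $C\theta\Phi(r)$ of the optimum, where $C$ is an absolute constant. Neither the network nor the number of agents appears in this bound. Hence, for a given disease and a given range of preferences, the Price of Anarchy (PoA) stays bounded as the population grows. It also follows that

$$\frac1{C\theta\Phi(r)}\le \mathrm{PoK}\le C\theta\Phi(r).$$

Our second result is that, for identical agents and all large $r$, each of these bounds is attained up to a constant. On one network, subsidies benefit every agent and reduce an inefficiency of order $\Phi(r)$ to a constant. On another, they harm every agent and raise a constant inefficiency to order $\Phi(r)$.

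The harm comes from substitution. In the local game, two agents protect themselves by closing links whose closure also protects everyone else. In the global game, they switch to a cheap distant measure that only halves the risk.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 bounds the PoA, Section 5 determines the range of the PoK, and Section 6 concludes. The proofs are in the appendix.

## 2 Related literature

The games and the PoK are due to Bouveret and Mandel (2020, 2021). Their payoffs use the approximation by Lee et al. (2019) of the mean-field dynamics of Van Mieghem et al. (2009). We refer to the 2020 version as BM and follow its numbering.

For complete networks, and under conditions on the equilibria, BM state bounds on the PoA that involve the number of agents $N$ and the total weight of the network (Theorems 4.1 and 4.2). They conclude that inefficiency can grow linearly in $N$. They also state a lower bound on the PoK whose explicit form is at most $2/N$ (Theorem 5.1). They remark, without an example, that a larger strategy set might increase free riding. Our proofs do not use these results, for the reason given in Remark 3.1.

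In the inoculation game of Aspnes et al. (2006), the worst-case PoA is of order $N$. DiCicco et al. (2023) obtain the tight order $\sqrt{N\Delta}$ for maximum degree $\Delta$. The closest analogue of our question is in Collins (2011), who shows that cost sharing can improve the best equilibrium of that game by a factor of order $\sqrt N$. Zhang and Kapoor (2025) bound the PoA of a non-atomic contagion game in terms of the reproduction number.

It is known that transfers need not produce efficiency (Jackson and Wilkie, 2005). Bloch and Jackson (2007) compare transfers on one's own links with subsidies to the links of others in network formation. That an additional option can harm all players goes back at least to Braess (1968). Our contribution is to exhibit this effect for subsidies to prophylaxis and to find its exact order.

Finally, the exposure of an agent in this model is its total communicability (Benzi and Klymko, 2013). Its sensitivity to link weights is given by the Fréchet derivative of the matrix exponential, as in De la Cruz Cabrera et al. (2021) and Schweitzer (2023).

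## 3 The model

### 3.1 Notations

A *network* on $\mathcal N=\{1,\dots,N\}$ is a symmetric non-negative matrix $B$ with zero diagonal. Its total weight is $|B|:=\sum_{k<\ell}b_{k\ell}$. Inequalities and positive parts of vectors and matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\mathbf 1$ for the vector of ones. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

To a network $B$ we associate its spectral radius $\lambda=\|B\|$ and

$$P(t):=e^{tB},\qquad f(t):=P(t)\mathbf 1,\qquad g:=\int_0^1f(t)\,dt,\qquad \sigma:=B\mathbf 1 .$$

The *exposure* of agent $i$ is $X_i(B):=f_i(1)$. The total exposure is $F(B):=\sum_iX_i(B)$. Note that

$$Bg=f(1)-\mathbf 1,\qquad F(B)=\|f(1/2)\|^2=N+\sigma^\top g. \tag{3.1}$$

The corresponding objects for a network $\hat B$ carry a hat.

### 3.2 Prophylactic behaviour

Given an initial network $A$, each agent $i$ chooses a network of investments $D^i$, subject to $\sum_jD^j\le A$. In the global game every agent has access to every link. In the local game agent $i$ has access only to links that contain $i$. With a common initial probability $\alpha\in(0,1)$, the payoff defined in BM is

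$$\Pi_i=-\frac{\delta_i\alpha}{1-\alpha}\,X_i\Big(\tau\big(A-\textstyle\sum_jD^j\big)\Big)-\rho\,\mathbf 1^\top D^i\mathbf 1,\qquad \tau:=\beta\bar t(1-\alpha).$$

Let $\delta:=\min_i\delta_i>0$, $\theta_i:=\delta_i/\delta$ and $\theta:=\max_i\theta_i$. Agents are *identical* if $\theta=1$. From now on we write $A$ and $D^i$ for $\tau A$ and $\tau D^i$. Then $-\Pi_i$ equals $\delta\alpha/(1-\alpha)$ times the *loss*

$$\theta_iX_i(B)+r|D^i|,\qquad B:=A-\sum_jD^j,$$

where $r=2\rho/(\delta\beta\bar t\alpha)$. We assume $r\ge2$ throughout. As in BM, an isolated agent has exposure one, which reflects its risk of initial infection.

### 3.3 Nash Equilibrium and Social Optimum

An *equilibrium* is a feasible pure profile in which each agent minimises its loss over the investments that remain feasible given those of the others. A *Social Optimum* is a network $\hat B\le A$ that minimises the social loss

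$$W(B):=\sum_i\theta_iX_i(B)+r|A-B|.$$

The ratios $\mathrm{PoA}^{\rm Loc}$ and $\mathrm{PoA}^{\rm Glo}$ are the suprema of $W(B)/W(\hat B)$ over local and global equilibria respectively. The PoK is the supremum of $W$ over local equilibria divided by its infimum over global equilibria. Each ratio is considered only when the equilibria in question exist.

**Lemma 3.1.** *The derivative of $X_i$ with respect to the weight of the link $\{k,\ell\}$ is*

$$m_i^{k\ell}(B)=\int_0^1\big[P_{ik}(s)f_\ell(1-s)+P_{i\ell}(s)f_k(1-s)\big]\,ds. \tag{3.2}$$

*It is non-negative and non-decreasing in $B$. Moreover, in a profile that induces the network $B$:*

1. *If $i$ plays a best response, then $\theta_im_i^{k\ell}(B)\le r$ on every accessible link with $b_{k\ell}>0$, and $\theta_im_i^{k\ell}(B)\ge r$ on every link in which $i$ invests.*
2. *If $i$ invests nothing and $\theta_im_i^{k\ell}(B)\le r$ on every accessible link with $b_{k\ell}>0$, then $i$ plays a best response.*

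**Remark 3.1.** Lemma 3.2 of BM has $P_{ik}(1)+P_{i\ell}(1)$ in place of (3.2), which treats $B$ as commuting with its perturbation. The two expressions differ. If $N=3$ and the only link is $\{1,2\}$, with weight $b$, then $m_3^{23}=(e^b-1)/b$, whereas their expression equals one. The existence theorem of BM rests on the same computation, so we do not invoke it. Our bounds hold for every equilibrium, and we prove existence directly in our examples.

## 4 Social efficiency in populations of any size

### 4.1 Stable networks

**Definition 4.1.** A network $B$ is *stable* if, for every ordered pair $(k,\ell)$ with $b_{k\ell}>0$,

$$\int_0^1P_{kk}(s)f_\ell(1-s)\,ds\le r. \tag{4.1}$$

The left-hand side is at most $m_k^{k\ell}(B)$. Hence the equilibrium networks of both games are stable. So is every Social Optimum, since it satisfies $\sum_i\theta_im_i^{k\ell}\le r$ on its remaining links.

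Write $L:=\log r$ and $\Phi:=\Phi(r)$, and let $r_0$ be a sufficiently large absolute constant. Stability has the following consequences, none of which involves $N$.

**Lemma 4.1.** *A stable network satisfies $g\le r\mathbf 1$ and $\sigma\le2r\mathbf 1$. If $r\ge r_0$, it also satisfies:*

1. *$\lambda\le2L$ and $e^\lambda\le3rL$;*
2. *$f(1)\lesssim Lg$ and $Bf(1)\lesssim L^2g$;*
3. *$P_{k\ell}(1)\le R:=2r\sqrt L$ for all $k,\ell$.*

We also need to control exposures at intermediate dates. The norm $\|f(t)\|$ is log-convex in $t$, but its individual entries need not be. The next lemma is a substitute. It bounds the trajectory by a part that grows at a prescribed rate and a remainder of controlled norm.

**Lemma 4.2.** *Let $B$ be any network and let $z(t)=e^{tB}z(0)$ with $z(0)\ge0$. For all $\mu,s,t\ge0$,*

$$\big\|\big(z(t)-e^{-\mu s}z(t+s)\big)_+\big\|\le e^{\mu t}\|z(0)\|.$$

### 4.2 The PoA

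An equilibrium can be inefficient in two ways. Agents may keep links that the planner would remove. They may also pay to remove links that the planner would keep, because those links have become dangerous through neglect elsewhere. The two terms on the left of (4.2) control these two effects.

**Proposition 4.1.** *Let $r\ge r_0$ and let $B$ and $\hat B$ be stable networks on $\mathcal N$. Then*

$$F(B)+\sum_{k<\ell}\hat b_{k\ell}\max_im_i^{k\ell}(B)\ \lesssim\ \Phi\cdot\big(F(\hat B)+r|(B-\hat B)_+|\big). \tag{4.2}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $N$, every network $A$, every common initial probability and every $r\ge2$,*

$$\mathrm{PoA}^{\rm Loc}\le C\theta\sqrt{\frac r{\log r}}\qquad\text{and}\qquad \mathrm{PoA}^{\rm Glo}\le C\theta\sqrt{\frac r{\log r}}.$$

Thus the PoA can diverge with $N$ only if $r$ or $\theta$ diverges as well. Theorem 5.2 shows that the dependence on $r$ is optimal in both games.

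## 5 The PoK

### 5.1 The range of the PoK

No equilibrium has a lower loss than the optimum, so $1/\mathrm{PoA}^{\rm Glo}\le\mathrm{PoK}\le\mathrm{PoA}^{\rm Loc}$. Theorem 4.1 therefore gives the following.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, if both games have an equilibrium, then*

$$\frac1{C\theta}\sqrt{\frac{\log r}r}\ \le\ \mathrm{PoK}\ \le\ C\theta\sqrt{\frac r{\log r}}.$$

Both ends of this range are reached, and in each case the agents rank the two games unanimously.

**Theorem 5.2.** *There is $c>0$ such that, for identical agents and every sufficiently large $r$, each of the following occurs on some connected aperiodic network with $O(r\log r)$ agents.*

1. *Zero investment is the unique equilibrium of both games, and $\mathrm{PoA}^{\rm Loc}=\mathrm{PoA}^{\rm Glo}\ge c\,\Phi(r)$.*
2. *Each game has a unique equilibrium. Every agent is strictly better off in the global one, and $\mathrm{PoK}\ge c\,\Phi(r)$.*
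3. *The local game has a unique equilibrium. The global game has equilibria, and they all induce the same network. Every agent is strictly worse off in each of them than in the local equilibrium, and $\mathrm{PoK}\le1/(c\,\Phi(r))$.*

For identical agents, the suprema over all networks of $\mathrm{PoA}^{\rm Loc}$, $\mathrm{PoA}^{\rm Glo}$, $\mathrm{PoK}$ and $1/\mathrm{PoK}$ are therefore all of order $\sqrt{r/\log r}$. By Theorem 4.1, the global equilibrium in case 2 and the local equilibrium in case 3 are within a constant factor of the optimum.

### 5.2 The extremal networks

The three networks share one structure. A hub collects infection from many leaves, a clique amplifies it, and a few special agents control the passage between the two.

**Definition 5.1.** A *design* consists of:

- a finite set $\mathcal S$ of special agents, with a distinguished hub $h$;
- a vector $\kappa\in\mathbb R_+^{\mathcal S}$ with $\kappa_h=0$;
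- a network $\bar U$ on $\mathcal S$ with $\|\bar U\|\le1/8$;
- a constant $H>0$.

For a network $U\le\bar U$, set

$$u:=(I-U)^{-1}\kappa,\qquad \phi_0(U):=He^{\kappa^\top u}u_h,\qquad \phi_i(U):=\phi_0(U)\,u_i\quad(i\in\mathcal S).$$

For large $r$, let $n:=\lceil r\log r\rceil$ and $\nu:=\lceil r^{1/4}\rceil$. Let $\Lambda>3$ solve

$$e^\Lambda\sqrt n=Hr\Lambda^3,$$

so that $\Lambda\sim\frac12\log r$. The network $B(U)$ consists of the special agents, $\nu$ core agents and $n$ leaves, with the following links.

| Link | Weight |
|---|---|
| special agents $k$ and $\ell$ (a *special link*) | $\Lambda U_{k\ell}$ |
| two core agents | $\Lambda/(\nu-1)$ |
| special agent $i$ and a core agent | $\kappa_i\sqrt{\Lambda/\nu}$ |
| the hub and a leaf | $1/\sqrt n$ |

Agents are identical and the initial network is $A=B(\bar U)$.

**Lemma 5.1.** *Fix a design. As $r\to\infty$, the following hold in $B(U)$, uniformly in $U\le\bar U$.*

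1. *The exposure is $r\Lambda(\phi_i+o(1))$ for $i\in\mathcal S$, $r\Lambda^{3/2}\nu^{-1/2}(\phi_0+o(1))$ for a core agent, and $rn^{-1/2}(\phi_h+o(1))$ for a leaf.*
2. *On a special link, $m_i^{k\ell}=r(\partial\phi_i/\partial U_{k\ell}+o(1))$ for $i\in\mathcal S$, and $m_i^{k\ell}=o(r)$ for $i\notin\mathcal S$. Here $U_{k\ell}$ and $U_{\ell k}$ vary together.*
3. *On every other link, $m_i^{k\ell}\le r(\max_{j\in\mathcal S}\phi_j+o(1))$ for all $i$.*
4. *$W(B(U))\ge r\sqrt n\,(\phi_h+o(1))$. If the hub is isolated in $U$, then $W(B(U))=O(r\log r)$.*

Since $r\sqrt n/(r\log r)\sim\Phi(r)$, separating the hub from the other special agents divides the social loss by a factor of order $\Phi(r)$. The examples differ in whether anyone pays for this separation. In both, $\varepsilon>0$ is a small constant, fixed before $r\to\infty$.

**Example 5.1 (A bystander).** Let $\mathcal S=\{h,k,j\}$, $\kappa_k=1$, $\kappa_j=4$ and $H=e^{-17}/2$. The only link of $\bar U$ is $\{h,k\}$, with weight $\varepsilon$. Neither endpoint finds it worthwhile to remove this link. The bystander $j$ does, but has access to it only in the global game.

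**Example 5.2 (Two gatekeepers).** Let $\mathcal S=\{h,j_1,j_2,k_1,k_2\}$, with

$$\kappa_{j_1}=\kappa_{j_2}=\varepsilon^{-6},\qquad \kappa_{k_1}=\kappa_{k_2}=\varepsilon^{-4},\qquad H=\tfrac23\varepsilon^{12}\exp(-2\varepsilon^{-12}-2\varepsilon^{-8}).$$

The network $\bar U$ has two *gates* $\{h,j_1\}$ and $\{h,j_2\}$, each of weight $\varepsilon^7$. It also has a *distant link* $\{k_1,k_2\}$, whose weight $\bar y<\varepsilon^8$ is defined by

$$\gamma(\bar y)=2,\qquad \gamma(y):=\exp\Big(\frac{2\varepsilon^{-8}y}{1-y}\Big).$$

The distant link roughly doubles the harm that passes through the gates. In the local game it stays in place and each gatekeeper closes its gate. In the global game the gatekeepers remove the distant link at a much lower cost, after which neither finds a gate worth closing. Each of them then bears the harm of two open gates.

## 6 Conclusion

With a common initial probability of infection and comparable disutilities, the inefficiency of pure equilibria is bounded independently of the population. Its worst-case order is $\sqrt{r/\log r}$. Allowing subsidies does not improve this worst case. Depending on the network, subsidies can remove an inefficiency of this order or create one, and in the latter case they can harm even the agents who pay them. Whether to allow them therefore depends on which protective measures they would displace.

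These results concern the approximate payoffs that define the game, and we make no claim about the exact stochastic epidemic. The examples are asymptotic, and the threshold on $r$ given by the proof is very large. It would be useful to know how small the PoK can be for moderate $r$, and whether the factor $\theta$ in Theorem 4.1 can be reduced.

## Appendix

We use two standard facts for a symmetric matrix $B$ and a vector $v\neq0$. The map $t\mapsto\|e^{tB}v\|$ is log-convex, and $v^\top e^Bv\ge\|v\|^2\exp(v^\top Bv/\|v\|^2)$. Both follow from the spectral theorem. By Jensen's inequality, we also have $P_{kk}(t)\le P_{kk}(1)^t$ for $t\in[0,1]$.

### Proof of Lemma 3.1

By Duhamel's formula, the derivative of $e^B$ in a direction $Y$ is $\int_0^1P(s)YP(1-s)\,ds$. Taking $Y=e_ke_\ell^\top+e_\ell e_k^\top$ gives (3.2). The entries of $P(s)$ are non-negative and non-decreasing in $B$, so the same is true of $m_i^{k\ell}$.

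Part 1 lists the first-order conditions. In part 2, a deviation can only lower $B$. By monotonicity, each unit of weight removed saves at most $r$, and it costs $r$. ∎

### Proof of Lemma 4.1

Since $P_{kk}(s)\ge1$, condition (4.1) gives $g_\ell\le r$ whenever $\ell$ has a neighbour. Otherwise $g_\ell=1$. Also $f(t)\ge t\sigma$, so $\sigma\le2g$.

*Part 1.* We may assume $\lambda>0$. Pairing $g\le r\mathbf 1$ with a non-negative Perron vector gives $(e^\lambda-1)/\lambda\le r$. The left-hand side is at least $e^{\lambda/2}$, so $\lambda\le2L$. Then $e^\lambda\le1+2rL\le3rL$.

*Part 2.* Let $M:=\max_kf_k(1)$, so that $f(2)=P(1)f(1)\le Mf(1)$. Fix $k$ and let $Z$ be an integer random variable with

$$\mathbb P(Z=j)=\frac{(B^j\mathbf 1)_k}{j!\,f_k(1)},\qquad j\ge0.$$

Then

$$\mathbb E\,2^Z=\frac{f_k(2)}{f_k(1)}\le M,\qquad \mathbb EZ=\frac{(Bf(1))_k}{f_k(1)},\qquad \mathbb E\frac1{Z+1}=\frac{g_k}{f_k(1)}.$$

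Jensen's inequality gives $\mathbb EZ\le\log_2M$, and then $f_k(1)\le(1+\log_2M)g_k$. In particular $M\le r(1+\log_2M)$, so $\log M\lesssim L$. Both claims follow.

*Part 3.* Suppose $\sigma_k>0$. Multiply (4.1) by $b_{k\ell}$ and sum over $\ell$. Since $(Bf(t))_k=(P(t)\sigma)_k\ge P_{kk}(t)\sigma_k$, we obtain

$$\int_0^1P_{kk}(s)P_{kk}(1-s)\,ds\le r.$$

The spectral theorem gives $P_{kk}(s)\ge e^{-\lambda(1-s)}P_{kk}(1)$. Hence $P_{kk}(1)^2\le re^\lambda\le R^2$. If $\sigma_k=0$, then $P_{kk}(1)=1$. The off-diagonal entries obey the same bound because $P(1)$ is positive definite. ∎

### Proof of Lemma 4.2

We use the positive-part energy estimate familiar from parabolic maximum principles, together with a spectral bound on the support of the positive part.

The case $s=0$ is trivial. Fix $s>0$ and set $w(t):=z(t)-e^{-\mu s}z(t+s)$, so that $w'=Bw$. At a given time $t$, let $T:=\{k:w_k(t)>0\}$. If $T$ is non-empty, let $B_T$ be the corresponding principal submatrix. The restriction $z(t)_T$ is strictly positive, and

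$$e^{sB_T}z(t)_T\le z(t+s)_T\le e^{\mu s}z(t)_T.$$

Pairing with a non-negative Perron vector of $B_T$ gives $\|B_T\|\le\mu$. Since $B$ has non-negative entries, it follows that at all times

$$\frac12\frac d{dt}\|w_+\|^2=w_+^\top Bw\le w_+^\top Bw_+\le\mu\|w_+\|^2.$$

Gronwall's inequality and $w_+(0)\le z(0)$ complete the proof. ∎

### Proof of Proposition 4.1

Set $E:=(B-\hat B)_+$ and $V:=F(\hat B)+r|E|$. Then $E\le B\le\hat B+E$, and $E$, $B$ and $\hat B$ all have operator norm at most $2L$. Define $\mu$ by

$$e^\mu=\sqrt{rL^3}=L^2\Phi .$$

For $r\ge r_0$ we have $L/2\le\mu\le3L/5$.

*Step 1: exposures at intermediate dates.* The expansion $F(\hat B)=N+\mathbf 1^\top\hat\sigma+\frac12\|\hat\sigma\|^2+\cdots$ has non-negative terms. Hence

$$N\le V,\qquad \mathbf 1^\top\hat\sigma\le V,\qquad\|\hat\sigma\|^2\le2V.$$

Since $E\mathbf 1\le\sigma\le2r\mathbf 1$, we have $\|E\mathbf 1\|^2\le4r|E|\le4V$. Therefore $\|\sigma\|\le\|\hat\sigma\|+\|E\mathbf 1\|\lesssim\sqrt V$.

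Apply Lemma 4.2 to $z(t)=f'(t)=P(t)\sigma$ with $s=1-t$. It gives

$$f'(t)\le e^{-\mu(1-t)}Bf(1)+w(t),\qquad w(t)\ge0,\quad\|w(t)\|\lesssim e^{\mu t}\sqrt V.$$

Integrating and using Lemma 4.1(2), we find for $t\in[0,1]$ that

$$0\le f(t)-\mathbf 1\lesssim Le^{-\mu(1-t)}g+\xi(t),\qquad \|\xi(t)\|\lesssim\frac{e^{\mu t}\sqrt V}L, \tag{A-1}$$

where $\xi(t):=\int_0^tw\ge0$.

Next, $Eg\le Bg\le f(1)\lesssim rL\mathbf 1$ and $\mathbf 1^\top Eg\le2r|E|\le2V$. Thus $\|Eg\|\lesssim\sqrt{rLV}$. Apply $E$ to (A-1) and use $L\sqrt{rL}=e^\mu$ to obtain

$$\|E(f(t)-\mathbf 1)\|\lesssim e^{\mu t}\sqrt V. \tag{A-2}$$

*Step 2: total exposure.* Since $B-\hat B\le E$, Duhamel's formula gives

$$f(t)\le\hat f(t)+\int_0^t\hat P(t-s)Ef(s)\,ds.$$

Multiply by $\hat\sigma^\top$ and integrate over $t\in[0,1]$. Using $\int_0^s\hat P(t)\hat\sigma\,dt=\hat f(s)-\mathbf 1$, we get

$$\hat\sigma^\top g\le\hat\sigma^\top\hat g+\int_0^1(\hat f(s)-\mathbf 1)^\top Ef(1-s)\,ds.$$

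Here $\hat\sigma^\top\hat g\le V$ by (3.1), and $\hat g^\top E\mathbf 1\le2r|E|\le2V$. By (A-2), it follows that

$$\hat\sigma^\top g\lesssim V+\sqrt V\int_0^1\|\hat f(s)-\mathbf 1\|\,e^{\mu(1-s)}ds.$$

Recall that $\|\hat f(1/2)\|\le\sqrt V$. For $s\le1/2$, convexity of the entries of $\hat f$ gives $\|\hat f(s)-\mathbf 1\|\le2s\sqrt V$. For $s\ge1/2$, Lemma 4.1(1) gives $\|\hat f(s)-\mathbf 1\|\le\|\hat f(s)\|\le(3rL)^{s-1/2}\sqrt V$. Hence

$$\hat\sigma^\top g\lesssim V\Big(1+\frac{e^\mu}{\mu^2}+\frac{\sqrt{3rL}}{\log(3rL)-\mu}\Big)\lesssim\Phi V. \tag{A-3}$$

By (3.1),

$$F(B)\le N+\hat\sigma^\top g+\mathbf 1^\top Eg\lesssim\Phi V. \tag{A-4}$$

This bounds the first term of (4.2).

*Step 3: the norm of final exposures.* We claim that

$$\|f(1)\|\lesssim(rL)^{2/3}\sqrt V. \tag{A-5}$$

Put $v:=f(1)$ and $G:=\|v\|^2$. Since $v\lesssim rL\mathbf 1$, we have $v^\top Ev\lesssim r^2L^2|E|\le rL^2V$. The claim follows if $G\le v^\top Ev$, so suppose $v^\top Ev<G$.

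Log-convexity of $\|f(t)\|^2$ on $[0,1]$ gives $2v^\top Bv/G\ge\log(G/N)$. Hence $v^\top\hat Bv/G\ge\frac12\log(G/N)-1$, and

$$\frac{G^{3/2}}{e\sqrt N}\le v^\top e^{\hat B}v\lesssim(rL)^2F(\hat B).$$

Since $N\le V$ and $F(\hat B)\le V$, this proves (A-5).

*Step 4: individual sensitivities.* Let $q_k:=P_{kk}(1)$ and $p_k(s):=\max_iP_{ik}(s)$. For $t\in[0,1]$, the derivative of $\operatorname{tr}e^{B-E+tE}$ is $\operatorname{tr}(Ee^{B-E+tE})$. By monotonicity and Lemma 4.1(3), it is at most $2R|E|$. Since $0\le B-E\le\hat B$, we obtain

$$\sum_kq_k\le F(\hat B)+2R|E|\lesssim\sqrt L\,V. \tag{A-6}$$

For $s\le1/2$, we have $P_{ik}(s)\le\|P(s)e_k\|=P_{kk}(2s)^{1/2}$. For $s\ge1/2$, the Cauchy–Schwarz inequality gives $P_{ik}(s)^2\le P_{ii}(2s-1)P_{kk}(1)$. Therefore

$$p_k(s)\le q_k^{\,s}\quad(s\le\tfrac12),\qquad p_k(s)\le R^{s-1/2}\sqrt{q_k}\quad(s\ge\tfrac12). \tag{A-7}$$

By (3.2), the second term of (4.2) is at most

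$$\int_0^1p(s)^\top\hat Bf(1-s)\,ds.$$

It remains to bound each half of this integral by a multiple of $\Phi V$.

*Step 5: the range $s\ge1/2$.* We have $\|f'(0)\|^2\lesssim V$ and, by (A-4), $\|f'(1/2)\|^2\le4L^2F(B)\lesssim e^\mu V$. Log-convexity gives $\|f'(t)\|\lesssim e^{\mu t}\sqrt V$ for $t\le1/2$. For such $t$,

$$\|\hat Bf(t)\|\le\|\hat\sigma\|+2L\int_0^t\|f'\|\lesssim e^{\mu t}\sqrt V.$$

By (A-6) and (A-7), this half of the integral is at most a constant times

$$L^{1/4}V\int_{1/2}^1R^{s-1/2}e^{\mu(1-s)}ds\le\frac{L^{1/4}\sqrt R}{\log R-\mu}\,V\lesssim\Phi V.$$

*Step 6: the range $s\le1/2$.* Let $\zeta:=r^{2/5}$. Separating the cases $q_k\le\zeta$ and $q_k>\zeta$ in (A-7) gives

$$p_k(s)\le\zeta^s+\zeta^{s-1/2}\sqrt{q_k}.$$

By (A-1) and (A-3), we have $\hat\sigma^\top f(1-s)\lesssim V+Le^{-\mu s}\Phi V$. Since $\mu-\log\zeta\ge L/10$, the first summand contributes

$$\int_0^{1/2}\zeta^s\,\hat\sigma^\top f(1-s)\,ds\lesssim r^{1/5}V+\Phi V\lesssim\Phi V.$$

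By (A-6) and $\|\hat B\|\le2L$, the second summand contributes at most a constant times

$$L^{5/4}\sqrt V\max_{0\le s\le1/2}\zeta^{s-1/2}\|f(1-s)\|.$$

The function being maximised is log-convex, so its maximum is at an endpoint. At $s=0$ it is $\lesssim r^{7/15}L^{2/3}\sqrt V$ by (A-5). At $s=1/2$ it is $\lesssim\sqrt{\Phi V}$ by (A-4). Since $7/15<1/2$, this contribution is also $\lesssim\Phi V$. ∎

### Proof of Theorem 4.1

Let $B$ be an equilibrium network of either game and let $\hat B$ be a Social Optimum. Both are stable.

Suppose $r\ge r_0$. If $\hat b_{k\ell}>b_{k\ell}$, then some agent invests in $\{k,\ell\}$, so $r\le\theta\max_im_i^{k\ell}(B)$ by Lemma 3.1. Hence

$$
\begin{aligned}
W(B)&\le\theta F(B)+r|(\hat B-B)_+|+r|A-\hat B|\\
&\le\theta\Big(F(B)+\sum_{k<\ell}\hat b_{k\ell}\max_im_i^{k\ell}(B)\Big)+W(\hat B).
\end{aligned}
$$

Since $(B-\hat B)_+\le A-\hat B$, Proposition 4.1 gives $W(B)\lesssim\theta\Phi\,W(\hat B)$.

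Suppose $2\le r<r_0$. By (3.1) and $g\le r\mathbf 1$, we have $F(B)\le N+2r|B|$. Thus $W(B)\le\theta(N+2r|A|)$. On the other hand,

$$W(\hat B)\ge N+2|\hat B|+r|A-\hat B|\ge N+2|A|.$$

The ratio is at most $\theta r_0$, and $\Phi(r)\ge1$. ∎

### Proof of Lemma 5.1

Constants in this proof may depend on the design.

Let $\mathcal V$ be the space of vectors that are constant on the core and constant on the leaves. It is invariant under $B(U)$. On its orthogonal complement, the eigenvalues of $B(U)$ are $0$ and $-\Lambda/(\nu-1)$.

As an orthonormal basis of $\mathcal V$, take the normalised indicator of the core, the vectors $e_i$ for $i\in\mathcal S$, and the normalised indicator of the leaves. Put $\eta:=\Lambda^{-1/2}$. In this basis, $\mathbf 1=(\sqrt\nu,\mathbf 1_{\mathcal S},\sqrt n)$ and $B(U)$ acts as $\Lambda Q$, where

$$Q=\begin{pmatrix}1&\eta\kappa^\top&0\\ \eta\kappa&U&\eta^2e_h\\ 0&\eta^2e_h^\top&0\end{pmatrix}.$$

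For the moment, let $U$ be any complex symmetric matrix with $\|U\|\le1/4$. The following estimates are uniform over this set. At $\eta=0$, the matrix $Q$ has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $1/4$. For small $\eta$, its resolvent is therefore bounded on the circle $|z|=1/2$, and exactly one eigenvalue $z_1=1+o(1)$ lies outside that circle.

The eigenvector equations show that the corresponding eigenvector is $\psi=(1,\eta w,\eta^3w_h/z_1)$, where

$$\big(z_1I-U-\eta^4e_he_h^\top/z_1\big)w=\kappa,\qquad z_1=1+\eta^2\kappa^\top w.$$

Thus $w=u+o(1)$ and $\lambda:=\Lambda z_1=\Lambda+\kappa^\top u+o(1)$. Also $\psi^\top\psi=1+o(1)$ and, since $\sqrt\nu=o(\eta^3\sqrt n)$,

$$\psi^\top\mathbf 1=\eta^3\sqrt n\,(u_h+o(1)).$$

Cauchy's integral formula for $e^{t\Lambda Q}$ gives, for $t\in[0,1]$,

$$f(t)=e^{\lambda t}\frac{\psi^\top\mathbf 1}{\psi^\top\psi}\,\psi+O(e^{\Lambda/2}\sqrt N).$$

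By the choice of $\Lambda$, the remainder is at most $r^{3/4+o(1)}$, and

$$f(t)=e^{-\lambda(1-t)}\,r\Lambda^{3/2}(\phi_0+o(1))\,\psi+o(r). \tag{A-8}$$

*Part 1.* Take $t=1$ in (A-8). To obtain individual exposures, divide the core coordinate by $\sqrt\nu$ and the leaf coordinate by $\sqrt n$.

*Part 2.* The normalised exposures in part 1 are holomorphic in $U$ and converge uniformly for $\|U\|\le1/4$. By Cauchy's estimates, their derivatives converge uniformly for $\|U\|\le1/8$. A special link has weight $\Lambda U_{k\ell}$, so dividing by $\Lambda$ gives the claim.

*Part 3.* Now let $U\le\bar U$ be a network, so that $\lambda$ is the spectral radius of $B(U)$. For all agents $i,\ell$ we have $P_{i\ell}(s)\le e^{\lambda s}$ and $f_\ell(t)\le\sqrt Ne^{\lambda t}$. If $k\notin\mathcal S$, the projection of $e_k$ on $\mathcal V$ has norm at most $\nu^{-1/2}$. Hence

$$P_{ik}(s)\le\nu^{-1/2}e^{\lambda s}+1,\qquad f_k(t)\le\nu^{-1/2}\sqrt Ne^{\lambda t}.$$

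Since $\sqrt Ne^\lambda=O(r\Lambda^3)$, formula (3.2) gives

$$m_i^{k\ell}\le g_\ell+2\nu^{-1/2}\sqrt Ne^\lambda=g_\ell+o(r).$$

If $\ell\notin\mathcal S$, the bound on $f_\ell$ for non-special agents gives $g_\ell=o(r)$. If $\ell\in\mathcal S$, integrating (A-8) gives $g_\ell=r(\phi_\ell+o(1))$.

*Part 4.* The lower bound is the total exposure of the leaves. If the hub is isolated in $U$, then the hub and the leaves form a component with spectral radius one. Hence

$$F(B(U))\le e(n+1)+(\nu+\operatorname{Card}\mathcal S)e^\lambda=O(r\log r).$$

The investment cost is at most $r\Lambda|\bar U|=O(r\log r)$. ∎

### Proof of Theorem 5.2

We fix $\varepsilon$ small and then take $r$ large. The networks are connected and contain triangles. In each design below, $\max_{i\in\mathcal S}\phi_i(\bar U)<1$.

By Lemma 5.1, in the network $A$ we have $m_i^{k\ell}<r$ whenever the link or the agent is not special. By monotonicity, the same holds in every network below $A$. So, by Lemma 3.1, only special agents invest in a best response, and only in special links. It is enough to consider networks of the form $B(U)$. Best responses exist by compactness.

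*Parts 1 and 2.* In Example 5.1, let $x\le\varepsilon$ be the weight of $\{h,k\}$ in $U$. Then

$$u_j=4,\qquad u_k=\frac1{1-x^2},\qquad u_h=\frac x{1-x^2}.$$

All the $\phi_i$ vanish at $x=0$, and on $[0,\varepsilon]$,

$$\phi_j'=2+O(\varepsilon^2),\qquad\phi_k'=\tfrac12+O(\varepsilon^2),\qquad\phi_h'=O(\varepsilon).$$

Thus every agent other than $j$ has zero investment as its only best response. Agent $j$ removes the link entirely if it has access to it. The unique local equilibrium therefore has $x=\varepsilon$, and the unique global equilibrium has $x=0$. Lemma 5.1(4) gives $\mathrm{PoK}\ge c\,\Phi$.

By Lemma 5.1(1), every exposure is strictly lower in the global equilibrium. The only payer is $j$, whose loss falls from $r\Lambda(2\varepsilon+O(\varepsilon^3)+o(1))$ to $r\Lambda(\varepsilon+o(1))$. This proves part 2.

For part 1, divide $H$ by four. All three derivatives are then below $3/4$, so zero investment is the unique equilibrium of both games. Comparing it with $B(0)$ through Lemma 5.1(4) gives the bound on the PoA.

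*Part 3.* In Example 5.2, let $x_1,x_2\le\varepsilon^7$ be the weights of the gates in $U$, and let $y\le\bar y$ be that of the distant link. Put $x:=x_1+x_2$ and $\Delta:=1-x_1^2-x_2^2$. Solving $(I-U)u=\kappa$ gives $u=\varepsilon^{-6}\omega$, where for $b=1,2$,

$$\omega_h=\frac x\Delta,\qquad\omega_{j_b}=1+\frac{x_bx}\Delta,\qquad\omega_{k_b}=\frac{\varepsilon^2}{1-y}.$$

Substitution in Definition 5.1 gives

$$\phi_i=\tfrac23\,\gamma(y)\,\chi\,\omega_i,\qquad\chi:=\frac x\Delta\exp\Big(\frac{\varepsilon^{-12}x^2}\Delta\Big).$$

We have $x\le\chi=O(\varepsilon^7)$ and $\partial\chi/\partial x_b=1+O(\varepsilon^2)$. Also $1\le\gamma\le2$ and $\gamma'=2\varepsilon^{-8}\gamma/(1-y)^2$. It follows that $\phi_i=O(\varepsilon^7)$ for all $i\in\mathcal S$, and that all partial derivatives of $\phi_h$, $\phi_{k_1}$ and $\phi_{k_2}$ are $O(\varepsilon)$. So only the gatekeepers can invest in a best response. For either gatekeeper $j$ and either gate $b$,

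$$\frac{\partial\phi_j}{\partial x_b}=\tfrac23\gamma(y)+O(\varepsilon^2),\qquad\frac{\partial\phi_j}{\partial y}\ge\tfrac43\varepsilon^{-8}x. \tag{A-9}$$

*The local game.* The gatekeepers have no access to the distant link, so $\gamma(y)=2$. By (A-9), the unique best response of each gatekeeper is to close its own gate. This is the unique local equilibrium, and it isolates the hub in $U$.

*The global game.* We first show that a gatekeeper playing a best response removes a total weight $t<\varepsilon^7/2$ from the gates, measured in the units of $U$. Suppose that $t\ge\varepsilon^7/2$, and consider a deviation made of two changes.

- The gatekeeper removes what is left of the distant link. This costs at most $r\Lambda\varepsilon^8$ and does not raise its exposure.
- It then withdraws its own investments in the gates. This saves $r\Lambda t$. Since now $\gamma=1$, (A-9) and Lemma 5.1(2) show that its exposure rises by at most $\frac34r\Lambda t$.

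The net gain is at least $r\Lambda(\varepsilon^7/8-\varepsilon^8)>0$, a contradiction.

Hence $x\ge\varepsilon^7$ in every equilibrium. Then $\partial\phi_j/\partial y\ge4/(3\varepsilon)>1$, so $y=0$ by Lemma 3.1(1). With $y=0$, the marginal exposure on each gate is below $r$, so nobody invests in the gates. Every global equilibrium therefore induces the network with $x_1=x_2=\varepsilon^7$ and $y=0$.

For existence, let $j_1$ play a best response to zero investment by all other agents. The same argument shows that $j_1$ removes the distant link and nothing else. In the resulting network, every agent has marginal exposure below $r$ on every remaining link. By Lemma 3.1(2), this profile is an equilibrium.

*Comparison.* At a global equilibrium, $\phi_0$ and all the $\phi_i$ are positive constants. At the local equilibrium they vanish. Lemma 5.1(4) gives $\mathrm{PoK}\le1/(c\,\Phi)$.

The agents other than the gatekeepers pay nothing in either game. By Lemma 5.1(1), their exposures are strictly higher in the global game. A gatekeeper has loss $r\Lambda(\varepsilon^7+o(1))$ in the local equilibrium. In a global equilibrium its exposure alone is at least $r\Lambda(\frac43\varepsilon^7+o(1))$. Every agent is thus strictly worse off. ∎
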